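# Adaptive Neural Control Under Time-Varying State Constraints: A Short Proof of a Corrected Stability Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines the stability theorem of Mishra and Verma for a neural backstepping controller with Nussbaum gains and a disturbance observer. The theorem asserts bounded signals, constraint satisfaction and small tracking error. It cannot be proved as printed: two counterexamples that meet all its hypotheses refute the first assertion. For the unchanged controller, we give a short proof of the other two assertions and of a corrected boundedness statement, on the interval where the solution exists. The proof uses the original assumptions, together with the gain and feasibility conditions that the original argument needs. Its main tool is a bounded periodic correction of the barrier Lyapunov function. For an amended controller, we prove all three assertions for all time and drop the assumption that the lumped disturbances are bounded. This second result keeps the gain and feasibility conditions, and requires error barriers that stay away from zero and have two bounded derivatives.

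## I. Introduction

Physical systems must often keep their states within prescribed limits, even when their dynamics are poorly known. The barrier Lyapunov function (BLF) is a standard tool for this task. It was combined with backstepping for constant limits in [2] and for time-varying limits in [3]. An unknown control direction is usually treated with a Nussbaum gain [4]. In [1], Mishra and Verma join these tools with a neural network (NN) and a disturbance observer. Their Theorem 1 asserts that i) all signals are bounded, ii) the state constraints hold, and iii) the tracking error approaches a small neighbourhood of zero. Their argument, the only one we know for this theorem, applies an integral lemma from [5] at each step of a backward induction.

Lemmas of this kind give bounds on finite time intervals only. This limitation was pointed out in [6] and is also addressed in [7]; both works change the controller to overcome it. Funnel control [8] and prescribed performance control [9] avoid the issue by using static feedback that grows near the barrier. These works do not analyse the controller of [1].

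The contributions of this paper are as follows.

1. We show that assertion i) is false. The input can diverge in finite time, and a Nussbaum argument can diverge along a global solution. No proof of the printed theorem at full strength can therefore exist.
2. For the unchanged controller, we prove ii), iii) and a corrected i) on the interval of existence (Theorem 1). We use the assumptions of [1] and the gain and feasibility conditions needed in its proof. Two differential inequalities replace the integral lemma and the backward induction. We know of no earlier use of the periodic correction on which the proof rests.
3. For an amended controller, we prove i)–iii) on $[0,\infty)$ (Theorem 2). The gain and feasibility conditions remain. Assumptions 5 and 6 below are replaced by a regularity condition on the error barriers. The amendment borrows the static probing gain of [8], and its forward induction follows the pattern of [9].

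Section II gives the setting and two elementary lemmas, and Section III describes the NN. Section IV analyses the observer and both controllers. Section V states and proves the theorems. Section VI gives the counterexamples, and Section VII concludes.

## II. System Description and Problem Statement

For $n\ge2$, the plant is

$$
\dot x_i=x_{i+1}+d_i(t)\quad(i<n),\qquad \dot x_n=f(x)+\beta u+d_n(t),\qquad y=x_1. \tag{1}
$$

The smooth function $f$, the constant $\beta$ and the disturbances $d_i$ are unknown.

*Problem Statement:* Determine whether the controller of [1] keeps all signals bounded, maintains $|x_i|<\Psi_i(t)$ for given limits $\Psi_i$, and makes $y$ follow a reference $y_d$.

The assumptions are numbered as in [1].

*Assumption 1:* $\beta\ne0$.

*Assumption 2:* Each $d_i$ and $\dot d_i$ is bounded.

*Assumption 3:* The reference $y_d$ and its first $n$ derivatives are bounded.

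*Assumption 4:* Each $\Psi_i$ is bounded.

As in [1], the Nussbaum function is $\mathcal N(\zeta)=\zeta^2\cos\zeta$.

*Lemma 1:* If $\dot p=a(r-p)$ with a constant $a>0$, then $\|p(t)\|\le\max\{\|p(0)\|,\sup_{[0,t]}\|r\|\}$.

*Proof:* The formula $p(t)=e^{-at}p(0)+\int_0^t ae^{-a(t-\tau)}r(\tau)\,d\tau$ expresses $p(t)$ as a weighted average. ∎

*Lemma 2:* For every integer $m\ge1$ and every real $\zeta$,

$$
0\le1-\cos4m\zeta\le8m^2|\mathcal N(\zeta)|. \tag{2}
$$

*Proof:* Since $|\sin ms|\le m|\sin s|$,

$$
1-\cos4m\zeta=2\sin^22m\zeta\le2m^2\sin^22\zeta=8m^2\sin^2\zeta\cos^2\zeta\le8m^2\zeta^2|\cos\zeta|.\qquad∎
$$

## III. NN Approximation

Let $\varphi(x)\in\mathbb R^l$ be a vector of Gaussian basis functions with $\|\varphi\|\le\bar\varphi$. The network output is $\hat f=\hat\theta^T\varphi(x)$, where $\hat\theta$ is updated online. Write $f=\theta^{*T}\varphi+\epsilon$ for a constant ideal weight $\theta^*$.

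*Assumption 5:* The error $\epsilon$ is bounded along the solution.

## IV. Robust Adaptive Backstepping Controller Design

Let $v_0=y_d$, let $v_1,\dots,v_{n-1}$ be the virtual controls, and put $z_i=x_i-v_{i-1}$. The error barriers are $C^2$ functions $\psi_i(t)$ with $0<\psi_i\le\Psi_i$. For $|z_i|<\psi_i$, define

$$
\mathcal L_i=\frac12\log\frac{\psi_i^2}{\psi_i^2-z_i^2},\qquad Q_i=\frac{z_i}{\psi_i^2-z_i^2}. \tag{3}
$$

Direct calculation gives the standard relations

$$
\dot{\mathcal L}_i=Q_i\Big(\dot z_i-\frac{z_i}{\psi_i}\dot\psi_i\Big),\qquad Q_iz_i=e^{2\mathcal L_i}-1\ge2\mathcal L_i. \tag{4}
$$

With $A_i=\sup|v_i|$, the *feasibility condition* is

$$
\psi_i(t)+A_{i-1}\le\Psi_i(t)\qquad\text{for all } i \text{ and } t. \tag{5}
$$

*Remark 1:* The proof of ii) in [1] imposes (5) with equality. Some condition beyond Assumptions 1–4 is necessary for any controller. For example, if $d_1\equiv2$ and $\Psi_2\equiv1$, then $|x_2|<\Psi_2$ forces $x_1\to\infty$.

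### A. Disturbance Observer

The lumped disturbances are

$$
\varepsilon_i=d_i-\dot v_{i-1}\quad(i<n),\qquad \varepsilon_n=\epsilon+(\beta-1)u+d_n-\dot v_{n-1}. \tag{6}
$$

*Assumption 6:* Each $\varepsilon_i$ and $\dot\varepsilon_i$ is bounded along the solution.

With $F=\theta^{*T}\varphi+\varepsilon_n$, the errors obey

$$
\dot z_i=v_i+z_{i+1}+\varepsilon_i\quad(i<n),\qquad \dot z_n=u+F. \tag{7}
$$

The observer of [1] is $\hat\varepsilon_i=\sigma_i+k_{\varepsilon_i}z_i$, where

$$
\dot\sigma_i=-k_{\varepsilon_i}(x_{i+1}+\hat\varepsilon_i)\quad(i<n),\qquad \dot\sigma_n=-k_{\varepsilon_n}(\hat f+u+\hat\varepsilon_n). \tag{8}
$$

By (7), its outputs satisfy

$$
\dot{\hat\varepsilon}_i=k_{\varepsilon_i}(\varepsilon_i-\hat\varepsilon_i)\quad(i<n),\qquad \dot{\hat\varepsilon}_n=k_{\varepsilon_n}(F-\hat f-\hat\varepsilon_n). \tag{9}
$$

### B. Controller Design and Stability Analysis

Let $k_i,k_{\varepsilon_i},\lambda,\eta$ be positive. Put $c=k_{\varepsilon_n}^4/8$ and $\kappa=k_{\varepsilon_n}^2+\eta$. The controller of [1] is

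$$
\alpha_i=k_iz_i+\hat\varepsilon_i-\frac{z_i}{\psi_i}\dot\psi_i+Q_i\quad(i<n), \tag{10}
$$

$$
\alpha_n=k_nz_n+\hat\varepsilon_n-\frac{z_n}{\psi_n}\dot\psi_n+\hat f+\frac{Q_n}{2}+\frac{c}{Q_n}, \tag{11}
$$

$$
\dot{\hat\theta}=\lambda(Q_n\varphi-\kappa\hat\theta), \tag{12}
$$

$$
v_i=\mathcal N(\zeta_i)\alpha_i\quad(i<n),\qquad u=\mathcal N(\zeta_n)\alpha_n,\qquad \dot\zeta_i=Q_i\alpha_i\quad(i\le n). \tag{13}
$$

We use the *gain condition*

$$
\kappa>2\bar\varphi^2. \tag{14}
$$

The argument in [1] needs $k_{\varepsilon_n}>1+\bar\varphi^2/2$ for its decay rate to be positive. That implies (14), because $1+\bar\varphi^2/2\ge\sqrt2\,\bar\varphi$.

The closed loop is defined on the open set where $|z_i|<\psi_i$ for all $i$ and $z_n\ne0$. There its right side is continuous, and smooth in $(x,\sigma,\hat\theta,\zeta)$. Each initial state in this set thus has a unique maximal solution on an interval $[0,t_f)$. If $t_f<\infty$, the solution leaves every compact subset of the set.

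Bounds and suprema of closed-loop signals refer to $[0,t_f)$ unless stated otherwise. On this interval each $z_i$ is bounded, since $|z_i|<\psi_i\le\Psi_i$. What needs proof is that $|z_i|$ stays away from $\psi_i$.

In this subsection Assumptions 1–6 and (14) hold. Thus $F$ is bounded, and so is $\hat\varepsilon_i$ for $i<n$, by (9) and Lemma 1.

*Step 0 (virtual controls).* Put $w_i=v_i$ for $1\le i\le n-2$, and $w_{n-1}=v_{n-1}-(\beta-1)z_n$. By (6) and (7), the derivatives

$$
\dot w_i=d_{i+1}-\varepsilon_{i+1}\quad(i\le n-2),\qquad \dot w_{n-1}=\epsilon+d_n-\varepsilon_n-(\beta-1)F
$$

are bounded. By (7), so is $w_i-\dot z_i$. Hence, for $p=w_i-z_i$, the sum

$$
\dot p+p=\dot w_i+(w_i-\dot z_i)-z_i
$$

is bounded, and Lemma 1 bounds $p$. Therefore every $A_i$ is finite and $x$ is bounded.

*Step $i$ $(1\le i<n)$.* Let $D_i=\sup|z_{i+1}+\varepsilon_i-\hat\varepsilon_i|$, which is finite. Equations (4), (7) and (10) give

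$$
\dot{\mathcal L}_i\le Q_i\alpha_i+Q_iv_i+D_i|Q_i|-Q_i^2-2k_i\mathcal L_i. \tag{15}
$$

The troublesome term is $Q_i\alpha_i=\dot\zeta_i$. To absorb it, fix an integer $m\ge1$ and set

$$
U=\mathcal L_i-\frac{1+\sin4m\zeta_i}{4m},\qquad\text{so that}\qquad \mathcal L_i-\frac1{2m}\le U\le\mathcal L_i.
$$

In $\dot U$, that term becomes $(1-\cos4m\zeta_i)Q_i\alpha_i$. By Lemma 2 it is at most $8m^2|\mathcal N(\zeta_i)\alpha_i||Q_i|\le8m^2A_i|Q_i|$. Consequently,

$$
\dot U\le(9m^2A_i+D_i)|Q_i|-Q_i^2-2k_i\mathcal L_i\le\tfrac14(9m^2A_i+D_i)^2-2k_iU.
$$

Integration yields

$$
\mathcal L_i(t)\le\mathcal L_i(0)e^{-2k_it}+\frac1{2m}+\frac{(9m^2A_i+D_i)^2}{8k_i}. \tag{16}
$$

This bound holds whether or not $\zeta_i$ is bounded.

*Step $n$.* Let $V=\mathcal L_n+\|\hat\theta\|^2/(2\lambda)+\hat\varepsilon_n^2/k_{\varepsilon_n}$. By (4), (7), (9), (11) and (12), its three parts satisfy

$$
\begin{aligned}
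\dot{\mathcal L}_n&\le Q_n(\alpha_n+u+F-\hat f-\hat\varepsilon_n)-\tfrac12Q_n^2-2k_n\mathcal L_n,\\
\frac{d}{dt}\frac{\|\hat\theta\|^2}{2\lambda}&=Q_n\hat f-\kappa\|\hat\theta\|^2,\\
\frac{d}{dt}\frac{\hat\varepsilon_n^2}{k_{\varepsilon_n}}&\le(F-\hat f)^2-\hat\varepsilon_n^2\le2F^2+2\bar\varphi^2\|\hat\theta\|^2-\hat\varepsilon_n^2.
\end{aligned}
$$

The quadratic form $\frac12Q_n^2+Q_n\hat\varepsilon_n+\hat\varepsilon_n^2$ is positive definite. Adding the three lines and using (14), we obtain, for some $\mu>0$,

$$
\dot V\le Q_n\alpha_n+Q_nu+Q_nF+2F^2-\mu Q_n^2-\mu V. \tag{17}
$$

If $u$ is bounded, the correction of Step $i$ applies to (17). For $U=V-(1+\sin4\zeta_n)/4$ it gives $\dot U\le\text{const}-\mu U$, so $V$ is bounded.

Without a bound on $u$, we use Nussbaum's classical trapping argument [4] on finite intervals. The function

$$
M(\zeta)=(\zeta^2-2)\sin\zeta+2\zeta\cos\zeta+\zeta \tag{18}
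$$

has $M'=1+\mathcal N$. Thus $Q_n\alpha_n+Q_nu=\frac{d}{dt}M(\zeta_n)$, and the rest of the right side of (17) is bounded above. For each finite $T\le t_f$ there is therefore a constant $C_T$ with

$$
0\le V(t)\le C_T+M(\zeta_n(t)),\qquad 0\le t<T.
$$

Where $\sin\zeta=-1$, we have $M(\zeta)=2+\zeta-\zeta^2$, which is below $-C_T$ for large $|\zeta|$. The continuous function $\zeta_n$ cannot reach such points. Hence $\zeta_n$, and then $V$, are bounded on $[0,T)$.

### C. Amended Controller and Stability Analysis

Section VI shows that the term $c/Q_n$ and the integrators $\zeta_i$ cause separate failures. We remove both, keeping the observer, (10) and (12). Let $\alpha_n^\circ$ be (11) with $c/Q_n$ replaced by $Q_n/2$, and replace (13) by

$$
v_i=-\alpha_i\quad(i<n),\qquad u=\mathcal N(Q_n)\,\alpha_n^\circ. \tag{19}
$$

This closed loop is defined wherever $|z_i|<\psi_i$ for all $i$, and $[0,t_f)$ now denotes its maximal interval. In this subsection Assumptions 1–4 and (14) hold, and $1/\psi_i$, $\dot\psi_i$ and $\ddot\psi_i$ are bounded.

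*Step $i$ $(1\le i<n)$.* Suppose that $\dot v_{i-1}$ is bounded, as it is for $i=1$. By (6), (9) and Lemma 1, the signals $\varepsilon_i$, $\hat\varepsilon_i$ and $\dot{\hat\varepsilon}_i$ are bounded, so $D_i<\infty$. Inequality (15) still holds, and its first two terms cancel. Thus $\dot{\mathcal L}_i\le D_i^2/4-2k_i\mathcal L_i$ and

$$
\mathcal L_i(t)\le\mathcal L_i(0)e^{-2k_it}+\frac{D_i^2}{8k_i}. \tag{20}
$$

It follows that $\psi_i^2-z_i^2=\psi_i^2e^{-2\mathcal L_i}$ stays away from zero. Then $Q_i$, $v_i$, $\dot z_i$, $\dot Q_i$ and $\dot v_i$ are bounded, in that order, and the induction continues.

*Step $n$.* Now $x$ is bounded, so $\dot z_n=\beta u+r$ with $r=f(x)+d_n-\dot v_{n-1}$ bounded. Put $\gamma=k_{\varepsilon_n}(1-1/\beta)$ and $p=\hat\varepsilon_n-\gamma z_n$. Since $F=\dot z_n-u$, equation (9) gives

$$
\dot p=k_{\varepsilon_n}\big(r/\beta-\gamma z_n-\hat f-p\big),
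$$

in which $u$ does not appear.

Suppose that $|Q_n|\le q$ on $[0,t]$. Lemma 1, applied to (12) and then to $p$, bounds each of $|\hat f|$ and $|\hat\varepsilon_n|$ there by $\bar\varphi^2q/\kappa$ plus a constant. Hence

$$
|\alpha_n^\circ-Q_n|\le C+2\bar\varphi^2q/\kappa\quad\text{on }[0,t], \tag{21}
$$

with $C$ independent of $q$ and $t$. Using (14), choose a multiple $q$ of $\pi$ with $\beta\cos q=-|\beta|$, so large that

$$
q>|Q_n(0)|,\qquad (1-2\bar\varphi^2/\kappa)\,q\ge C+1,\qquad |\beta|q^2>\sup(|r|+|\dot\psi_n|).
$$

Suppose that $|Q_n|$ reaches $q$. At the first such time, let $s=\operatorname{sgn}z_n$. Then $s\alpha_n^\circ\ge1$ by (21), and so $s\dot z_n\le-|\beta|q^2+|r|<-|\dot\psi_n|$. Since $2|z_n|\psi_n\le\psi_n^2+z_n^2$,

$$
\frac{d}{dt}|Q_n|=\frac{(\psi_n^2+z_n^2)\,s\dot z_n-2|z_n|\psi_n\dot\psi_n}{(\psi_n^2-z_n^2)^2}<0.
$$

This is impossible when $q$ is first reached from below. Hence $|Q_n|<q$ on $[0,t_f)$.

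## V. Boundedness and Convergence

As in [1], convergence to a small neighbourhood of zero means an estimate of the form

$$
|z_1(t)|\le\psi_1(t)\sqrt{1-\exp\!\big(-2\rho-2\mathcal L_1(0)e^{-2k_1t}\big)} \tag{22}
$$

with small $\rho$. When $t_f=\infty$, it gives $\limsup_{t\to\infty}|z_1|/\psi_1\le\sqrt{2\rho}$. The constant

$$
K=\sup\Psi_2+2\sup|d_1-\dot y_d|+|\hat\varepsilon_1(0)|
$$

does not depend on $k_1$.

**Theorem 1 (original controller):** Consider (1), (8) and (10)–(13) under Assumptions 1–6 and (14). Let $|z_i(0)|<\psi_i(0)$ for all $i$, and let $z_n(0)\ne0$, so that (11) is defined. The maximal solution has the following properties.

i) The signals $x$ and $z$, and $v_i,\hat\varepsilon_i,\mathcal L_i$ for $i<n$, are bounded on $[0,t_f)$. If $u$ is bounded there, so are $\hat\theta,\hat\varepsilon_n,\mathcal L_n$. For each finite $T\le t_f$, all of $\mathcal L_i,Q_i,\zeta_i,\hat\varepsilon_i$ $(i\le n)$, $\hat\theta$ and $\alpha_1,\dots,\alpha_{n-1}$ are bounded on $[0,T)$. If also $\inf_{[0,T)}|z_n|>0$, then $\alpha_n$ and $u$ are bounded on $[0,T)$ and $T<t_f$.

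ii) No error approaches its barrier in finite time. Under (5), $|x_i|<\Psi_i$ on $[0,t_f)$ for all $i$.

iii) For every integer $m\ge1$, (22) holds on $[0,t_f)$ with

$$
\rho=\frac1{2m}+\frac{(9m^2A_1+D_1)^2}{8k_1}.
$$

Under (5), $A_1$ and $D_1$ are at most $K$. Then, for any $\delta>0$, we have $\rho\le\delta$ whenever $m\ge1/\delta$ and $k_1\ge25m^4K^2/\delta$.

**Proof i).** Steps 0 to $n$ of Section IV-B give the bounds on $[0,t_f)$. They also bound $\zeta_n,\hat\theta,\hat\varepsilon_n,\mathcal L_n$ on $[0,T)$. On $[0,T)$, each $\psi_i^2-z_i^2=\psi_i^2e^{-2\mathcal L_i}$ therefore stays away from zero. This bounds every $Q_i$, and then $\alpha_i$, $\dot\zeta_i$ and $\zeta_i$ for $i<n$.

If $z_n$ also stays away from zero, then $1/Q_n$, $\alpha_n$ and $u$ are bounded. The solution then remains in a compact subset of its domain on $[0,T)$, so $T<t_f$.

**Proof ii).** The first claim was just shown. Under (5), $|x_i|\le|z_i|+|v_{i-1}|<\psi_i+A_{i-1}\le\Psi_i$.

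**Proof iii).** Insert (16) into the identity $|z_1|=\psi_1\sqrt{1-e^{-2\mathcal L_1}}$. Condition (5) gives $A_1\le K$. Since $\varepsilon_1=d_1-\dot y_d$, equation (9) and Lemma 1 give $D_1\le K$. Hence $\rho\le1/(2m)+25m^4K^2/(2k_1)$. ∎

**Theorem 2 (amended controller):** Consider (1), (8), (10), (12) and (19) under Assumptions 1–4 and (14). For all $i$, let $1/\psi_i,\dot\psi_i,\ddot\psi_i$ be bounded and let $|z_i(0)|<\psi_i(0)$. Then the following hold.

i) The solution exists on $[0,\infty)$, and all closed-loop signals are bounded.

ii) Under (5), $|x_i(t)|<\Psi_i(t)$ for all $i$ and all $t\ge0$.

iii) Estimate (22) holds for all $t\ge0$ with $\rho=K^2/(8k_1)$.

**Proof i).** Section IV-C bounds $x$, $\hat\theta$ and every $v_i$, $Q_i$ and $\hat\varepsilon_i$. Hence $\alpha_n^\circ$, $u$ and $\sigma$ are bounded, and so is every $\mathcal L_i$ by (4). On finite intervals the solution stays in a compact subset of its domain, so $t_f=\infty$.

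**Proof ii).** Again $|x_i|<\psi_i+A_{i-1}\le\Psi_i$.

**Proof iii).** Use (20) for $i=1$, with $D_1\le K$ as above. ∎

*Remark 2:* The tracking bound in [1] contains an unspecified constant that bounds an integral along the solution. Its dependence on the gains is not estimated there. Both theorems above give explicit constants. Their hypotheses must hold for the gain $k_1$ that is chosen.

## VI. Counterexamples and Discussion

Both examples concern the original controller and work for arbitrary positive gains. Take $n=2$, $f=0$, $\beta=1$, $\theta^*=0$ and $\psi_1=\psi_2=1$. The constants $A_0$ and $A_1$ will be finite. We set $\Psi_i=1+A_{i-1}$, so that (5) holds with equality, as in [1].

### Example 1: The input diverges in finite time

Let $d_1=d_2=y_d=0$, so that $\varepsilon_1=0$ and $\varepsilon_2=-\dot v_1$. Use the coordinates $z_2$ and $Y=(z_1,\hat\varepsilon_1,\hat\varepsilon_2,\hat\theta,\zeta_1,\zeta_2)$. By (7) and (9)–(13), the closed loop has the form

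$$
\dot Y=G(Y,z_2),\qquad z_2\dot z_2=P(Y,z_2),
$$

where $G$ and $P$ are smooth across $z_2=0$, and $P(Y,0)=c\,\mathcal N(\zeta_2)$.

Solve $dY/ds=sG(Y,s)/P(Y,s)$ from $Y=(0,\dots,0,\pi)$ at $s=0$. On a short interval $[0,s_0]$ the solution is smooth and $P<0$. Define time by $dt/ds=s/P$ and $t(s_0)=0$. This gives a closed-loop solution on which $z_2=s$ falls from $s_0$ to $0$ in finite time. Along it $z_2u\to-c\pi^2$, so $u\to-\infty$.

It remains to check Assumption 6 along this solution. The derivative

$$
\dot v_1=\mathcal N'(\zeta_1)Q_1\alpha_1^2+\mathcal N(\zeta_1)\dot\alpha_1
$$

is a smooth function of $(Y,z_2)$ and is therefore bounded. The only possibly unbounded term of $\ddot v_1$ is $\mathcal N(\zeta_1)(\partial\alpha_1/\partial z_1)\dot z_2$. This term is bounded because $\zeta_1=O(s^2)$ and $\dot z_2=O(1/s)$.

### Example 2: A Nussbaum argument diverges along a global solution

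One might read Assumption 6 as presupposing a global solution, or try to rescue assertion i) by deleting $c/Q_n$. This example rules out both remedies, since it works for every $c\ge0$. We first construct the controller signals, and then the disturbances and reference that produce them.

Use the single neuron $\varphi(x)=e^{-\|x\|^2}$. For $0<z<1$, put

$$
Q(z)=\frac{z}{1-z^2},\qquad g_1(z)=k_1z+Q(z),\qquad g_2(z)=k_2z+\frac{Q(z)}2+\frac{c}{Q(z)}.
$$

*A periodic second stage.* For a large integer $j$, define $z_2\in(0,1)$ and $\zeta_2\in(2\pi j-1,2\pi j+1)$ by

$$
\frac1{Q(z_2)}=1+\frac{\cos\omega t}{j},\qquad M(\zeta_2)=M(2\pi j)+\frac{\sin\omega t}{j}.
$$

This is possible because $M'\ge j^2$ on the latter interval. The mean $\bar g$ of $g_2(z_2)$ over a period does not depend on $\omega>0$, and it has a finite positive limit as $j\to\infty$. Take $\omega=2j^2\bar g$.

Set $\alpha_2=\dot\zeta_2/Q(z_2)$ and $u=\mathcal N(\zeta_2)\alpha_2$, as (13) requires. Then

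$$
\alpha_2+u=M'(\zeta_2)\alpha_2=\frac{\omega\cos\omega t}{j}\Big(1+\frac{\cos\omega t}{j}\Big)
$$

has mean $\bar g$ and size $O(j)$. In particular, $\alpha_2=O(1/j)$.

Equations (8) and (11) are now equivalent to

$$
\dot\sigma_2=-k_{\varepsilon_2}\big(\alpha_2+u-g_2(z_2)\big),\qquad \hat f=h:=\alpha_2-g_2(z_2)-k_{\varepsilon_2}z_2-\sigma_2.
$$

Here $\dot\sigma_2$ has mean zero, size $O(j)$ and period $O(j^{-2})$. Thus $\sigma_2$ and $h$ are periodic, with oscillation $O(1/j)$. Choose the additive constant in $\sigma_2$ so that $\min h=1/j$.

Define $\hat\theta>0$ by taking $\hat\theta^2$ to be the periodic solution of the linear equation

$$
\frac{d}{dt}\hat\theta^2=2\lambda\big(Q(z_2)h-\kappa\hat\theta^2\big).
$$

This solution is at least $\min(Q(z_2)h)/\kappa\ge1/(2\kappa j)$. Hence $\phi=h/\hat\theta$ is positive, periodic and $O(j^{-1/2})$. Fix $j$ so that $\phi\le e^{-5}$. Both (12) and $\hat f=h$ will hold once $\varphi(x(t))=\phi(t)$.

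*A drifting first stage.* Set $\alpha_1=e^{-\zeta_1}$, $v_1=\mathcal N(\zeta_1)e^{-\zeta_1}$ and $\hat\varepsilon_1=\alpha_1-g_1(z_1)$, so that (10) holds. With $x_2=z_2+v_1$, equations (8) and (13) reduce to

$$
\begin{aligned}
\big(g_1'(z_1)+k_{\varepsilon_1}\big)\dot z_1&=k_{\varepsilon_1}\big(z_2-g_1(z_1)+v_1+\alpha_1\big)-Q(z_1)\alpha_1^2,\\
\dot\zeta_1&=Q(z_1)e^{-\zeta_1}.
\end{aligned} \tag{23}
$$

Choose $0<a<b<1$ with $g_1(a)<\min z_2$ and $g_1(b)>\max z_2$. Both $v_1$ and $\alpha_1$ tend to zero as $\zeta_1\to\infty$. For large $R$, the strip $a\le z_1\le b$, $\zeta_1\ge R$ is therefore forward invariant, and $|v_1|\le1$ on it.

Start in this strip. Then $\frac{d}{dt}e^{\zeta_1}=Q(z_1)\in[Q(a),Q(b)]$. The solution is thus global, and $\zeta_1\to\infty$.

*The plant.* Since $|x_2|<2$ and $\phi\le e^{-5}$, we may define

$$
x_1=\sqrt{-\log\phi-x_2^2}\ge1,\qquad y_d=x_1-z_1,\qquad d_1=\dot x_1-x_2,\qquad d_2=\dot x_2-u.
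$$

Then $\varphi(x)=\phi$, and all the closed-loop equations hold. On the strip, $v_1$ and the vector field of (23) have bounded partial derivatives of every order. Hence $x$, $y_d$, $d_i$ and $\varepsilon_i$ are bounded, together with all their time derivatives. Assumptions 1–6 hold on $[0,\infty)$, yet $\zeta_1$ is unbounded. This signal is among those that [1] explicitly claims to be bounded.

### Discussion

Two steps of the argument in [1] fail.

First, boundedness of the Lyapunov function does not bound $c/Q_n$. The initial data of the simulation in [1] even give $z_2(0)=0$, where (11) is undefined.

Second, Lemma 1 of [1] is applied with $t_f=\infty$. It infers that $\zeta$ is bounded from

$$
0\le V(t)\le\kappa_1+\int_0^te^{-\kappa_2(t-\tau)}(\mathcal N(\zeta)+1)\dot\zeta\,d\tau,\qquad \kappa_1,\kappa_2>0.
$$

However, $V\equiv0$ and $\zeta=\log(1+t)$ satisfy this inequality for large $\kappa_1$. This is the limitation identified in [6], and Example 2 shows that it occurs in the actual closed loop.

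## VII. Conclusion

The boundedness assertion of [1] is false as printed. Under the hypotheses used in its proof, the constraint and tracking assertions hold for as long as the solution exists. The tracking estimate follows from one trigonometric inequality and needs no bound on the Nussbaum arguments. For the original controller, we have not determined whether $\zeta_n$ is bounded on an infinite interval, or whether $\hat\theta$, $\hat\varepsilon_n$ and $\mathcal L_n$ are when $u$ is unbounded. For the amended controller, all three assertions hold for all time under the conditions of Theorem 2.
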